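\documentclass{article}
\usepackage{fullpage,microtype}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\title{Bayesian Network Classifiers of Bounded Tree-Width with Hidden Variables:
The Size of Approximate Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully observed Bayesian network classifiers of bounded tree-width are known to have approximating ordered binary decision diagrams (OBDD) of polynomial size. We determine what happens when the network has hidden variables. For $n$ binary variables and tree-width $k$, a deterministic algorithm builds an OBDD of size $(n/\varepsilon)^{2^{O(k)}\log n}$ which disagrees with the classifier with probability at most $\varepsilon$ over the input distribution. For diagrams shaped like a tree the size is $(n/\varepsilon)^{2^{O(k)}}$. Our main result is a matching lower bound. There are constants $k_0$ and $c>0$ such that, for large $n$ and $k_0\le k\le c\log n$, some classifier of tree-width at most $k$ has accuracy at least $1-n^{-c}$, while every OBDD of size at most $n^{2^{ck}\log n}$, in any variable ordering, has accuracy at most $1/2+n^{-c}$. Thus for every fixed $k\ge k_0$ and fixed $0<\varepsilon<1/2$, the worst-case OBDD size is $n^{\Theta(\log n)}$. The proof uses channel polarization to turn rounding errors into a complete loss of accuracy.
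\end{abstract}

\section{Introduction}

A \emph{Bayesian network classifier (BNC)} assigns to an input the more probable value of a class variable. Chan and Darwiche~\cite{CD} proposed to explain such classifiers by compiling them into \emph{ordered binary decision diagrams (OBDD)}, for which many reasoning tasks are easy. Exact compilation needs exponential size already for linear threshold functions~\cite{Hos}, and hence for Naive Bayes.

Approximation removes this obstacle when all variables other than the class are inputs. Chubarian and Tur\'an~\cite{CT} showed that such a classifier of tree-width $k$, with non-zero conditional probabilities, has an approximating OBDD of size polynomial in $n^k$, $1/\varepsilon$ and the bit precision. As explained by Chubarian, Joyce and Tur\'an~\cite{CJT}, the reason is that the log-odds is a polynomial of tree-width at most $k$. The OBDD only has to keep a few input bits and one running sum.

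Many networks also contain \emph{hidden variables}, which are summed out before the decision is made. Examples are mixtures, hidden Markov models and latent trees. The exact compilation algorithms of~\cite{SCD18,SCD19,ZD} allow for hidden variables, and take exponential time in the worst case. Summation destroys the sparsity of the log-odds, so the approach through polynomial threshold functions no longer applies. In this paper we determine the size of approximate OBDD for these \emph{latent} classifiers.

\medskip

{\bf Approximating Latent Classifiers} In Sect.~\ref{sec:upper} we give a deterministic approximation scheme for latent classifiers of tree-width $k$. It produces a \emph{tree diagram} of size $(n/\varepsilon)^{2^{O(k)}}$. This is a variant of an OBDD which reads its input along a tree, and it is a special structured d-DNNF. It can be converted into an OBDD of size $(n/\varepsilon)^{2^{O(k)}\log n}$. The error is additive, and is measured over the input distribution of the classifier. The multiplicative guarantee of~\cite{CT} becomes NP-hard to achieve.

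\medskip

{\bf A Matching Lower Bound} In Sect.~\ref{sec:lower} we show that both the factor $\log n$ and the exponential dependence on $k$ are needed in the exponent, for all $k$ between a large constant and $c\log n$. In particular, the polynomial bound of~\cite{CT} fails for latent classifiers of constant tree-width. The classifiers constructed are almost always right, but small OBDD can hardly do better than guessing. For tree diagrams it follows that the exponent $2^{\Theta(k)}$ is optimal. In terms of memory, for a large fixed $k$, testing between two latent tree models takes $\Theta(\log^2 n)$ bits in one pass in the worst case, and $\Theta(\log n)$ bits per message on a tree.

Boolean circuits of constant tree-width have OBDD of polynomial size~\cite{JS}, so the lower bound has to come from numerical precision. The proof has three parts. First we build a gadget for which, in every variable ordering, $2^{\Omega(k)}\log n$ separate sums have to be remembered at some moment. A small OBDD must round these sums, and it loses an inverse polynomial amount of information. Next, channel polarization combines many gadgets so that this small loss decides whether the class can be recovered. Finally, we show that an OBDD cannot avoid the loss by interleaving the gadgets.

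\medskip

{\bf Related Work} The upper bound merges partial assignments, as in~\cite{GKM,CT}. The merging rule adapts the reweighting method of Chazelle and Welzl~\cite{CW}, and the link between VC-dimension and short messages goes back to~\cite{KNR}. Fu~\cite{Fu} and Bhattacharyya et al.~\cite{BCFM} compress similar vectors in order to estimate total variation distances between latent models. Their output is a number rather than a classifier.

Razgon~\cite{Raz} used the gap between tree-width and path-width to obtain exact OBDD lower bounds of the form $n^{\Omega(k)}$. Lower bounds for approximate compilation, without a tree-width restriction, are given in~\cite{dCM}. The closest result on precision is by Jain, Koehler, Liu and Mossel~\cite{JKLM}. They show that messages of bounded length cannot reach the reconstruction threshold on broadcast trees. The effect of quantization on the decoding of polar codes is studied in~\cite{HU}. In both of these works the computation follows the tree of the model, whereas we have to handle all orderings and all trees.

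\section{Preliminaries}

This section collects the definitions and the standard facts used. Logarithms are to base 2, and $\sgn(t)$ is 1 for $t\ge0$ and 0 otherwise.

\subsection{Latent Classifiers}

A \emph{latent BNC} $N$ is a Bayesian network over binary variables. These are a \emph{class variable} $C$ without parents, \emph{input variables} $X$, and \emph{hidden variables}. There are at most $n$ variables in all, and at least two inputs. The conditional probabilities are rational, and $P$ denotes the joint distribution. As in~\cite{CJT}, the tree-width (resp., path-width) of $N$ is that of the moral graph of the network with $C$ deleted. The classifier is
\[ f_N(x)=\sgn\big(P(X=x,C=1)-P(X=x,C=0)\big). \]
A Boolean function $g$ has \emph{error} $P(g(X)\ne f_N(X))$ and \emph{accuracy} $P(g(X)=C)$. The function $f_N$ has the largest accuracy, and a function of error $\varepsilon$ loses at most $\varepsilon$ of it.

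\subsection{Decision Diagrams}

OBDD are layered, and their \emph{width} is the largest number of nodes in a layer. For a given ordering, the minimal width is the largest number of subfunctions obtained by fixing an initial segment of the variables.

A \emph{tree diagram} consists of a full binary tree whose leaves correspond to the inputs, and a set of states for each node. The state of a leaf is its input bit. The state of an internal node is given by a table from the states of its children, and the state of the root determines the output. The \emph{width} is the largest number of states of a node. Using an OR gate for every node and state, a tree diagram of width $r$ becomes a structured d-DNNF~\cite{PD} of size $O(nr^2)$.

\begin{prop}\label{prop:stack}
A tree diagram of width $r$ can be converted into an OBDD of width at most $r^{\log n}$. If every internal node has a child which is a leaf, width $r$ suffices.
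\end{prop}
\begin{proof}
Traverse the tree depth first, always starting with the child having more leaves. Store the states of the maximal completed subtrees. Each of these is the larger sibling of a node on the path from the root to the next leaf, so there are at most $\log n$ of them. In the second case there is at most one.
\end{proof}

\subsection{Channels}

A \emph{channel} $W$ is a pair of distributions $W_\theta$, $\theta=\pm1$, on a finite set. It \emph{simulates} a channel $V$ if a single randomized map takes $W_\theta$ to $V_\theta$ for both $\theta$. Put
\[ H_W(\lambda)=\sum_y \max\{W_{1}(y)-\lambda W_{-1}(y),\,0\}. \]
This function is convex, and $\TV(W)=H_W(1)$ is the total variation distance.

\begin{prop}[Blackwell~\cite{Bla}]\label{prop:bla}
$W$ simulates $V$ iff $H_V(\lambda)\le H_W(\lambda)$ for every $\lambda\ge0$.
\end{prop}

A channel is \emph{symmetric} if an involution of its outputs exchanges $W_1$ and $W_{-1}$. Let $I(W)$ be the mutual information between a uniform $\theta$ and the output, and let $Z(W)=\sum_y\sqrt{W_1(y)W_{-1}(y)}$. Both $I(W)$ and $\TV(W)$ lie between $1-Z(W)$ and $\sqrt{1-Z(W)^2}$.

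The channel $W^+$ sends two copies of $\theta$ through $W$ independently. The channel $W^-$ does the same with a uniformly random pair of signs whose product is $\theta$. If $W$ is symmetric then so are these, and with $z=Z(W)$ it holds that~\cite{Ari,KU}
\begin{equation}\label{eq:polar}
I(W^+)+I(W^-)=2I(W),\qquad Z(W^+)=z^2,\qquad z\sqrt{2-z^2}\le Z(W^-)\le 2z-z^2 .
\end{equation}
For $\tau\in\{+,-\}^\ell$, applying the operations in turn gives a channel $W^\tau$. It passes signs down a complete binary tree of height $\ell$, starting from $\theta$ at the root, and then applies $W$ at every leaf. We call this tree the \emph{polar tree} of $\tau$.

\section{Approximating Latent Classifiers with Decision Diagrams}\label{sec:upper}

In this section we prove the upper bound.

\begin{theorem}\label{thm:upper}
Let $N$ be a latent BNC of tree-width at most $k$, where $k\ge1$, and let $0<\varepsilon<1$. Then there are

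a) a tree diagram of size $(n/\varepsilon)^{2^{O(k)}}$ and error at most $\varepsilon$,

b) an OBDD of size $(n/\varepsilon)^{2^{O(k)}\log n}$ and error at most $\varepsilon$.

\noindent If $N$ has path-width at most $k$ then the factor $\log n$ can be omitted. The diagrams can be constructed deterministically within the same bounds, multiplied by a polynomial in the length of the description of $N$.
\end{theorem}

We first show how to round a distribution of vectors to few representatives, so that no halfspace notices the change often.

\begin{lemma}\label{lem:round}
Let $0<\eta<1$ and $r=\lceil100q^2/\eta\rceil^{2q}$. Let $\mu$ be a rational distribution on a set $\mathcal A$ of at most $r^2$ elements, and let $\alpha:\mathcal A\to\mathbb Q^q$. There is a map $\pi:\mathcal A\to\mathcal A$ with at most $r$ values such that for every $\beta\in\mathbb R^q$
\[ \Pr_{a\sim\mu}\big[\sgn\langle\alpha(a),\beta\rangle\ne\sgn\langle\alpha(\pi(a)),\beta\rangle\big]\le\eta . \]
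It can be found deterministically in time polynomial in $r^q$ and the input length.
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the set of \emph{tests} $a\mapsto\sgn\langle\alpha(a),\beta\rangle$. Homogeneous halfspaces have VC-dimension $q$. By Sauer's lemma $|\mathcal H|\le(r^2+1)^q$, and, dually, $t$ tests split $\mathcal A$ into at most $(t+1)^q$ classes. One can list $\mathcal H$ by linear programming, adding one element of $\mathcal A$ at a time.

Initially every element represents itself and every test has weight 1. Suppose that $j>r$ representatives remain. At least $j/2$ of them represent a mass of at most $2/j$ each. Among these, choose the pair separated by the smallest weighted fraction $d$ of the tests. If $d>0$, then with positive probability $t=\lceil2\ln j/d\rceil$ random tests separate all these pairs. Hence $j/2\le(t+1)^q$, which gives
\[ d\le 8j^{-1/q}\ln j\le16q\,j^{-1/(2q)} . \]
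Reassign all elements represented by one member of the pair to the other member. Multiply the weight of every test separating the pair by $1+r/j$. Stop when at most $r$ representatives remain.

Let $e$ be the probability in the statement for a given test. It is at most the sum of $2/j$ over the steps in which this test separates the pair. As $1+x\ge2^x$ on $[0,1]$, the final weight of the test is at least $2^{re/2}$. The total final weight is at most
\[ |\mathcal H|\exp\Big(16qr\sum_{j>r}j^{-1-1/(2q)}\Big)\le(r^2+1)^q\exp\big(32q^2r^{1-1/(2q)}\big). \]
Thus $e\le100q^2r^{-1/(2q)}\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take a tree-decomposition of width at most $k$ and add $C$ to every bag. For every input $X_i$, attach a new leaf $\{X_i,C\}$ to a bag containing it. Root the tree, and make it binary by duplicating bags. Delete the subtrees without new leaves and suppress the nodes with one child. The result is a full binary tree whose leaves correspond to the inputs. If we start from a path rooted at one end, every internal node can be given a leaf child.

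Let $S_v$ be the value of the bag of $v$. It has at most $q=2^{k+2}$ values of positive probability. The variables $S_v$ form a Markov tree, whose transition probabilities are computed by standard inference~\cite{KF}. In particular, given $S_v$, the inputs $X_v$ below $v$ are independent of the other inputs $X_{\bar v}$. As $S_v$ determines $C$, for all assignments $a$ to $X_v$ and $u$ to $X_{\bar v}$ we have
\begin{equation}\label{eq:half}
f_N(a,u)=\sgn\langle\alpha_v(a),\beta_v(u)\rangle .
\end{equation}
Here $\alpha_v(a)_\sigma=P(X_v=a\mid S_v=\sigma)$ and $\beta_v(u)_\sigma=\pm P(S_v=\sigma,X_{\bar v}=u)$, with the sign given by the value of $C$ in $\sigma$.

The states of $v$ are assignments to $X_v$, chosen bottom up. For an internal node $v$, let $\mathcal A$ consist of the concatenations of a state of the left child and a state of the right child. Let $\mu_\sigma$ be the distribution of the concatenation reached by $X$, given $S_v=\sigma$. It is computed exactly from the corresponding distributions at the children. Apply Lemma~\ref{lem:round} to $\alpha_v$ and the uniform average of the $\mu_\sigma$, with $\eta=\varepsilon/(qn)$. Use $\pi$ as the table at $v$. The state of the root is a full assignment, and the output is the value of $f_N$ on it.

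To bound the error, visit the internal nodes bottom up, and at each node $v$ overwrite $X_v$ by the state reached at $v$. Just before this step, the part of the current assignment below $v$ is a function of the original $X_v$, and the rest is a function of the original $X_{\bar v}$. Given $S_v=\sigma$, the two parts are independent and the first has distribution $\mu_\sigma\le q\mu$. By (\ref{eq:half}), the step changes the value of $f_N$ with probability at most $q\eta$. There are fewer than $n$ steps, so the error is at most $\varepsilon$.

The width is $r=\lceil100q^3n/\varepsilon\rceil^{2q}$. All probabilities computed are conditional probabilities of events in $N$, so they have polynomial length. This proves \emph{a)}, and the other claims follow from Proposition~\ref{prop:stack}.
\end{proof}

Error at most $\varepsilon P(f_N(X)=1)$ cannot be achieved in polynomial time unless $\mathrm{P}=\mathrm{NP}$, even for bounded path-width. For positive integers $a_i$ and $t$, put $s(x)=\sum_i a_ix_i$. Let $P(x,1)$ and $P(x,0)$ be the same constant multiple of $2ts(x)$ and $s(x)^2+t^2$, respectively. These are nonnegative weighted sums over the ways of placing at most two marks on the 1s of $x$. So they are generated by a hidden chain which records the marks placed so far. Then $f_N(x)=1$ iff $s(x)=t$, and the approximation would decide Subset Sum.

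\section{A Lower Bound for All Variable Orderings}\label{sec:lower}

In this section we prove the main result. We describe the gadget first, then the network, and then analyze an arbitrary OBDD.

\begin{theorem}\label{thm:lower}
There are constants $k_0$ and $c>0$ with the following property. For all sufficiently large $n$ and all $k_0\le k\le c\log n$, there is a latent BNC $N$ with at most $n$ variables, tree-width at most $k$ and non-zero $O(\log n)$-bit conditional probabilities, such that

a) $f_N$ has accuracy at least $1-n^{-c}$,

b) every OBDD of width at most $n^{2^{ck}\log n}$, in any ordering, has accuracy at most $1/2+n^{-c}$,

c) every tree diagram of width at most $n^{2^{ck}}$, on any tree, has accuracy at most $1/2+n^{-c}$.
\end{theorem}

Together with Theorem~\ref{thm:upper} this gives the following.

\begin{corollary}
Fix $k\ge k_0$ and $0<\varepsilon<1/2$. Over latent BNC of tree-width at most $k$, the worst-case size of a smallest OBDD of error at most $\varepsilon$ is $n^{\Theta(\log n)}$. The same holds if the OBDD only has to come within $\varepsilon$ of the optimal accuracy.
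\end{corollary}

We identify the bits $0,1$ with the signs $1,-1$. The construction depends on integers $h$ and $\kappa$, where $6\le\kappa<h$ and $h$ exceeds a sufficiently large absolute constant. Put
\[ Q=2^\kappa,\qquad m=2^h-1,\qquad b=m^{10},\qquad K=Qm,\qquad \delta=\frac1{100KQmb},\qquad r_0=2^{Qh^2/5000}. \]
All implied constants are absolute.

\subsection{The Gadget}

Let $T$ be the complete binary tree with $m$ vertices. A \emph{gadget} receives a sign $\theta$ and generates inputs as follows.
\begin{enumerate}
\item Every vertex $v$ of $T$ draws a hidden \emph{address} $z_v\in\F_2^\kappa$, uniformly and independently.
\item For every $v$ and every $a\in\F_2^\kappa$ there is a \emph{cell} $(v,a)$ of $b$ inputs, called \emph{signals} of $v$ with \emph{label} $a$. The signals in the cells $(v,z_v)$ are \emph{selected}. Given the addresses, the signals are independent signs. They have mean $\delta\theta$ if they are selected and mean 0 otherwise.
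\item The \emph{hash} $\varphi_v\in\F_2^\kappa$ is the sum of the labels of those signals of $v$ which equal $-1$. Every vertex has $\kappa$ further inputs, forming its \emph{mask} $y_v=z_v+\sum_{u\sim v}\varphi_u$. The sum is over the neighbors of $v$.
\end{enumerate}
The inputs $w$ determine the addresses. Let $L(w)$ be the sum of the $mb$ selected signals. It is odd. If $U$ is the uniform distribution, then $w$ has distribution
\begin{equation}\label{eq:dens}
P_\theta(w)=U(w)\prod_{i\ \mathrm{selected}}(1+\delta\theta w_i)=U(w)\,(1-\delta^2)^{mb/2}\lambda_0^{\theta L(w)/2},
\qquad \lambda_0=\frac{1+\delta}{1-\delta}.
\end{equation}
Under $U$ the addresses are uniform and independent of the signals. Thus $L$ is a sum of $mb$ independent uniform signs under $U$.

The masks hide the address of a vertex until a large part of the signals of each of its neighbors has been read. Until then, each of its $Q$ cells may be the selected one.

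\begin{lemma}\label{lem:tree}
There is an integer $1\le m^*\le m/2$ such that every set of $m^*$ vertices of $T$ is left by more than $h/10-1$ edges.
\end{lemma}
\begin{proof}
If $j$ edges leave a set, then its indicator is a signed sum of the indicators of at most $j+1$ complete subtrees. These subtrees have $h$ possible sizes. So the sets with $j+1\le s=\lfloor h/10\rfloor$ have at most $\binom{2h+s}{s}\le2^{0.6h}<(m-1)/2$ different sizes.
\end{proof}

Consider any ordering of the inputs of the gadget. After an initial segment has been read, call a vertex \emph{heavy} if at least half of its signals have been read, and \emph{light} otherwise. The \emph{critical time} is the first time when exactly $m^*$ vertices are heavy. Write $w=(A,B)$, where $A$ is the part read by the critical time and $B$ is the rest.

\begin{lemma}\label{lem:oneway}
Let $S$ be a function of $A$ with at most $r_0$ values. Under $U$, every function of $(S(A),B)$ differs from $\sgn\,L$ with probability at least $1/\sqrt{mb}$.
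\end{lemma}
\begin{proof}
The tree $T$ has maximal degree 3. By Lemma~\ref{lem:tree} we can greedily choose a set $\Gamma$ of at least $h/400$ heavy vertices, at pairwise distance at least 3, each having a light neighbor. Call a cell \emph{large} if at least $b/4$ of its signals have been read. A heavy vertex has at least $Q/3$ large cells.

Let $A$ and $B$ be uniform. Draw $A'$, independently of $B$, uniformly among the assignments which agree with $A$ in three respects: the value of $S$, all inputs other than the signals of $\Gamma$, and the contribution of the read signals to $\varphi_v$ for every $v\in\Gamma$. The pair $(A,A')$ is exchangeable, and $(A,B)$ and $(A',B)$ have the same addresses $z$. A function of $(S(A),B)$ has the same value on both. So it suffices to prove
\begin{equation}\label{eq:goal}
\Pr[L(A,B)>0>L(A',B)]\ge2/\sqrt{mb}.
\end{equation}
Let $D_{v,a}$ be the sum of the read signals of cell $(v,a)$ in $A$, minus their sum in $A'$. Then
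\[ \Delta:=L(A,B)-L(A',B)=\sum_{v\in\Gamma}D_{v,z_v}. \]

\emph{Some cell sums are forgotten.} Call $v\in\Gamma$ \emph{flat} if a closed interval of length $6m$ contains $D_{v,a}$ for more than $5Q/6$ labels $a$. These labels then include at least $Q/6$ large cells. Fix $A$, and suppose for a moment that the signals of $\Gamma$ in $A'$ are uniform instead. There are at most $4b+1$ intervals and $2^Q$ sets of cells to consider. A large cell falls into a given interval with probability $O(m/\sqrt b)\le b^{-1/3}$. So the vertices of $\Gamma$ are flat independently, each with probability at most
\[ (4b+1)\,2^Q\,b^{-Q/18}\le b^{-Q/40}. \]
Return to the actual pair $(A,A')$, and fix the read inputs other than the signals of $\Gamma$. The other two conditions split the assignments into at most $r_0Q^{|\Gamma|}$ classes. A class of measure $p$ contains $A$ with probability $p$, and conditioning $A'$ on it multiplies probabilities by at most $1/p$. Both $r_0$ and $Q^{|\Gamma|}$ are at most $b^{Q|\Gamma|/100}$. Hence all vertices of $\Gamma$ are flat with probability at most $r_0Q^{|\Gamma|}b^{-Q|\Gamma|/40}\le1/2$.

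\emph{The forgotten sums affect $L$.} More than $Q/2$ cells of a light vertex $u$ contain unread signals. Their labels span $\F_2^\kappa$, so $\varphi_u$ is uniform given $(A,A')$. Every $v\in\Gamma$ has a light neighbor, and this neighbor is adjacent to no other vertex of $\Gamma$. Therefore the addresses $z_v$, $v\in\Gamma$, are independent and uniform given $(A,A')$. If some vertex is not flat, it follows that $|\Delta|>3m$ with probability at least $1/6$. By exchangeability,
\[ \Pr[\Delta>3m]\ge1/24 . \]

\emph{They also affect its sign.} For every vertex, choose unread signals whose labels form a basis of the span of the labels of all its unread signals. Call them \emph{keys}, and call the other unread signals \emph{free}. A cell contains at most one key. Given $(A,A')$, the distribution of the hashes and masks does not depend on the values of the free signals. So the free signals are uniform given $(A,A',z)$.

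Split the sum of the selected signals as $L(A,B)=L_{\rm read}+L_{\rm key}+L_{\rm free}$. Then $|L_{\rm key}|\le m$. As $\E L_{\rm read}^2\le mb$, we have $|L_{\rm read}|\le10\sqrt{mb}$ with probability at least $0.99$. The number $\nu$ of selected free signals is a sum of $m$ independent terms in $[0,b]$. At least $m/2$ vertices are light, so its mean is at least $(m/2)(b/2-1)$. By Chebyshev's inequality, $\nu\ge mb/5$ with probability at least $0.99$. Hence with probability at least $1/50$
\[ \Delta>3m,\qquad |L_{\rm read}|\le10\sqrt{mb},\qquad \nu\ge mb/5 . \]
These events are determined by $(A,A',z)$. Given such a triple, $L_{\rm free}$ is a sum of $\nu$ independent uniform signs. By the local de Moivre--Laplace theorem, $m<L_{\rm read}+L_{\rm free}\le2m$ holds with probability $\Omega(m/\sqrt{mb})$. In that case $0<L(A,B)\le3m$, and so $L(A',B)<0$. This proves (\ref{eq:goal}), as $m$ is large.
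\end{proof}

Different functions $S$ lose different information. The next lemma shows that a single channel, slightly weaker than the gadget, simulates all of them. Define the \emph{blurred output} $Y$ of the gadget to be $w$ if $|L(w)|\ne1$, and a special symbol $*$ otherwise.

\begin{lemma}\label{lem:blur}
If $S$ has at most $r_0$ values, then the channel $\theta\mapsto Y$ simulates the channel $\theta\mapsto(S(A),B)$.
\end{lemma}
\begin{proof}
Write $H_w$, $H_Y$ and $H_S$ for the functions $H$ of the channels with outputs $w$, $Y$ and $(S(A),B)$. Then $H_S\le H_w$. By (\ref{eq:dens}), the likelihood ratio of $w$ is $\lambda_0^{L(w)}$. So $H_Y=H_w$ outside $(1/\lambda_0,\lambda_0)$, and $H_Y$ is linear on $[1/\lambda_0,1]$ and on $[1,\lambda_0]$. Since $H_S$ is convex, by Proposition~\ref{prop:bla} it suffices to show $H_S(1)\le H_Y(1)$.

Give $w$ the weight $|P_1(w)-P_{-1}(w)|$. The difference $H_w(1)-H_Y(1)$ is the weight of the set $\{L=1\}$, whose $U$-measure is at most $1/\sqrt{mb}$. The difference $H_w(1)-H_S(1)$ is the weight of the set where the best test based on $(S(A),B)$ differs from $\sgn\,L$. By Lemma~\ref{lem:oneway} this set has $U$-measure at least $1/\sqrt{mb}$. The claim follows, as by (\ref{eq:dens}) the points with $|L|=1$ have the smallest weight.
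\end{proof}

\subsection{The Network}

The following lemma magnifies a small difference between two channels. It is a consequence of the polynomial speed of polarization~\cite{GX,HAU}. We include a proof, using the potential function of~\cite{GX}.

\begin{lemma}\label{lem:amp}
Let $W,W'$ be symmetric channels with $I(W)-I(W')\ge\gamma$, where $0<\gamma\le1/2$. There is a word $\tau$ of length $O(\log(1/\gamma))$ with $\TV(W^\tau)\ge1-\gamma$ and $\TV(W'^{\,\tau})\le\gamma$.
\end{lemma}
\begin{proof}
Let $\Phi(z)=\sqrt{z(1-z)}$. For a symmetric channel $V$ with $Z(V)=z$, (\ref{eq:polar}) gives $Z(V^-)\le z(2-z)$ and $1-Z(V^-)\le(1-z^2)^2/(1+z)$. So the average of $\Phi(Z(V^+))$ and $\Phi(Z(V^-))$ is at most $\psi(z)\Phi(z)$, where
\[ \psi(z)=\tfrac12\Big(\sqrt{z(1+z)}+\sqrt{(2-z)(1-z^2)}\Big). \]
We have $\psi(z)^2\le1-z^2(1-z)/2$ and $\psi(0)=\psi(1)<1$. Hence $\Lambda=\max_{[0,1]}\psi<1$, and $\E\,\Phi(Z(V^\tau))\le\Lambda^\ell$ for a uniform word $\tau$ of length $\ell$.

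Put $\eta=\gamma^2/16$. For some $\ell=O(\log(1/\gamma))$, with probability at least $1-\gamma/2$ neither $Z(W^\tau)$ nor $Z(W'^{\,\tau})$ lies in $(\eta,1-\eta)$. If $Z(W^\tau)\ge1-\eta$ or $Z(W'^{\,\tau})\le\eta$, then $I(W^\tau)-I(W'^{\,\tau})\le\sqrt{2\eta}<\gamma/2$. But this difference is always at most 1, and by (\ref{eq:polar}) its mean is at least $\gamma$. So some $\tau$ has $Z(W^\tau)\le\eta$ and $Z(W'^{\,\tau})\ge1-\eta$, and this word is as required.
\end{proof}

A \emph{group} consists of $K$ independent gadgets receiving the same sign $\theta$. Let $W$ be the channel which outputs all inputs of a group. Let $W'$ be the same channel with one gadget blurred. Both are symmetric: negate all signals and adjust the masks to keep the addresses.

The blurred gadget outputs $*$ with probability $\Omega(1/\sqrt{mb})$, regardless of $\theta$. Given this event and the other gadgets, the probability of $\theta=1$ is between $1/3$ and $2/3$, since $\delta Kmb\le1/100$. The erased value of $L$ equals $\theta$ with probability $(1+\delta)/2$, so it carries $\Omega(\delta^2)$ bits of information about $\theta$. By the chain rule,
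\[ I(W)-I(W')=\Omega\big(\delta^2/\sqrt{mb}\big)\ge\delta^3 . \]
Lemma~\ref{lem:amp} gives a word $\tau$ of length $O(h)$ with
\begin{equation}\label{eq:gap}
\TV(W^\tau)\ge1-\delta,\qquad \TV(W'^{\,\tau})\le\delta .
\end{equation}

The network draws a hidden uniform sign $\theta_0$, passes it down the polar tree of $\tau$, and has a group at every leaf. From now on $w$ denotes the inputs of all gadgets.

We arrange the variables along a \emph{layout tree}. Start with the polar tree. Attach a path of $K$ nodes to each leaf, and a copy of $T$ to each node of these paths. A vertex $v$ of such a copy holds its address and mask. Attach to it a path of $Qb$ nodes, each holding one signal of $v$.

In every gadget, join consecutive bits of each mask, and join the first inputs of adjacent layout nodes. This defines a connected graph on the inputs of the gadget. Let $G(w)\in\{\pm1\}$ be the sign corresponding to the quadratic form $\sum w_iw_j$ over $\F_2$, where the inputs are read as bits and the sum is over the edges of all these graphs. Its purpose is to limit interleaving. Finally, the class $C$ is a uniform sign independent of $(\theta_0,w)$, and there is one more input
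\[ x_0=C\,\theta_0\,G(w). \]

To implement this by binary variables, copy the signs down the layout tree, and copy each address along its path of signals. Accumulate each hash up its path, and accumulate the quadratic form up the whole tree. All these auxiliary variables are hidden. The root holds $C$ and $x_0$. Every layout node holds $O(\kappa)$ variables, whose parents lie at the same node or at adjacent nodes, and the layout tree has bounded degree. Taking the variables of a node and its neighbors as a bag shows that the tree-width is $O(\kappa)$. As $Q\le m$, the number of variables is $m^{O(1)}$.

\subsection{Proof of the Lower Bound}

Fix an ordering of $w$. A gadget is \emph{open} at time $t$ if it has inputs both among the first $t$ positions and after them. Every gadget has a critical time, now viewed as a position in the whole ordering, and it is open at that time.

\begin{lemma}\label{lem:sim}
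Suppose that at most $K/6$ gadgets are open at any time. If $F(w)\in\{\pm1\}$ has an OBDD of width at most $r_0$ in this ordering, then $|\E[F(w)\theta_0]|\le\delta$.
\end{lemma}
\begin{proof}
Say that two gadgets \emph{conflict} if each is open at the critical time of the other. A gadget conflicts with at most $K/6$ others. If the vertices of a graph of maximal degree $d$ are partitioned into nonempty sets of size at least $2ed$, then there is an independent set with a vertex in each part~\cite[Sect.~5.5]{AS}. So we can choose one gadget from every group, with no conflicts among those chosen. Number them $1,\dots,M$ in the order of their critical times $t_1<\dots<t_M$. The absence of conflicts means that for $i<j$
\begin{equation}\label{eq:free}
\text{if gadget $i$ has an input after time $t_j$, then gadget $j$ has no input up to time $t_i$.}
\end{equation}

Fix the inputs of all other gadgets. We construct a randomized procedure which receives the blurred outputs $Y_1,\dots,Y_M$ and produces a sign distributed as $F(w)$, whatever the signs $\theta_1,\dots,\theta_M$ received by the chosen gadgets are. Then $W'^{\,\tau}$ simulates $\theta_0\mapsto F(w)$, and the lemma follows from (\ref{eq:gap}).

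We replace the chosen gadgets one at a time. After step $j$ we have a node of the OBDD at time $t_j$, and values for the inputs of gadgets $1,\dots,j$ that come after $t_j$. These are functions of $Y_1,\dots,Y_j$, of independent coins, and of the true inputs of the \emph{remaining} gadgets $j+1,\dots,M$. They satisfy the following.
\begin{enumerate}
\item For all $\theta_1,\dots,\theta_M$ and all inputs of the remaining gadgets, they have the same joint distribution as in the true computation.
\item The node depends on the remaining gadgets only through their inputs up to time $t_j$. The values for gadget $i\le j$ depend on them only through their inputs up to time $t_i$.
\end{enumerate}
For $j=0$ take the start node and $t_0=0$.

In step $j$, fix $Y_1,\dots,Y_{j-1}$, the earlier coins, and the inputs of gadgets $j+1,\dots,M$. Write the inputs of gadget $j$ as $(A,B)$, split at $t_j$. Continue the computation from time $t_{j-1}$ to time $t_j$, using the simulated values for the earlier gadgets. By property 2, the node reached is a function $S(A)$. It has at most $r_0$ values, and the function $S$ depends on gadgets $j+1,\dots,M$ only through their inputs up to time $t_j$. By (\ref{eq:free}) and property 2, the simulated values coming after $t_j$ do not depend on $(A,B)$ at all.

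Under our conditioning, $(A,B)$ still has distribution $P_{\theta_j}$. Replace $(S(A),B)$ by the output of the simulation of Lemma~\ref{lem:blur}, applied to $Y_j$ with fresh coins. This preserves the conditional distribution of the pair, and the other values kept are constant under the conditioning. So both properties hold after step $j$.

After step $M$, finish the computation using the simulated values.
\end{proof}

\begin{lemma}\label{lem:force}
If $F_0(w)\in\{\pm1\}$ has an OBDD of width at most $r=r_0^{1/5}$ in some ordering, then $|\E[F_0(w)G(w)\theta_0]|<1/m$.
\end{lemma}
\begin{proof}
Suppose not. Then for some values of the signs in the polar tree, the conditional expectation of $F_0G$ has absolute value at least $1/m$. Consider any time $t$. Let $\rho$ be the $\F_2$-rank of the matrix $R$ of those terms of the quadratic form which join a read input to an unread one. This matrix is block diagonal, with a non-zero block for every open gadget. So at most $\rho$ gadgets are open.

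Fix the inputs of the gadgets which are not open. By (\ref{eq:dens}), the density of a gadget with respect to $U$ is a product of $Qmb$ factors $1+\delta\theta w_i\mathbf 1[z_v=a]$, one for every signal $i$ in every cell $(v,a)$. The event $z_v=a$ is an affine subspace, so the absolute values of the Fourier coefficients of its indicator sum to 1. Therefore this sum is at most $(1+\delta)^{Qmb}\le1.02$ for the density of a gadget, and at most $1.02^\rho$ for the joint density of the open gadgets.

Let $u$ and $u'$ be the read and the unread inputs of the open gadgets. The function $F_0$ is a sum of at most $r$ products $g(u)g'(u')$ with $|g|,|g'|\le1$. Every character is such a product, and $G$ is such a product multiplied by $(-1)^{u^\top Ru'}$. The Cauchy--Schwarz inequality gives
\[ \big|\E_U\big[g(u)g'(u')(-1)^{u^\top Ru'}\big]\big|\le2^{-\rho/2}. \]
Hence $1/m\le r\,(1.02/\sqrt2)^\rho\le r\,2^{-\rho/3}$. So at every time $\rho\le3\log(rm)\le K/6$.

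Fixing the first $t$ inputs leaves at most $2^{\rho+1}$ subfunctions of $G$. Thus $F=F_0G$ has an OBDD of width at most $2r^4m^3\le r_0$ in the same ordering. Lemma~\ref{lem:sim} gives $|\E[F\theta_0]|\le\delta<1/m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $C=x_0\theta_0G(w)$. By (\ref{eq:gap}), $\theta_0$ can be recovered from $w$ with probability at least $1-\delta$. So $f_N$ has accuracy at least $1-\delta$.

The input $x_0$ is uniform and independent of $(\theta_0,w)$. Given an OBDD of width at most $r_0^{1/5}$, apply Lemma~\ref{lem:force} to its two restrictions obtained by fixing $x_0$. Its correlation with $C$ is less than $1/m$, so its accuracy is less than $1/2+1/m$.

Given $n$ and $k$, choose $h=\Theta(\log n)$ so that there are at most $n$ variables, and $\kappa=\Theta(k)$ so that the tree-width is at most $k$. For small $c$ and large $k_0$ we have $6\le\kappa<h$ and
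\[ \log r_0^{1/5}=2^\kappa h^2/25000\ge2^{ck}\log^2n . \]
Replace the conditional probabilities 0 and 1 by $n^{-2}$ and $1-n^{-2}$. This changes the accuracy of every function by at most $1/n$. As $m=n^{\Omega(1)}$, parts \emph{a)} and \emph{b)} follow for small $c$. Part \emph{c)} follows from \emph{b)} and Proposition~\ref{prop:stack}.
\end{proof}

We have not tried to minimize $k_0$, and it is open whether a superpolynomial lower bound holds already for tree-width 1. The proof uses a fixed ordering or tree, and deterministic states. It would be of interest to extend it to free decision diagrams, and to decide whether general structured d-DNNF also need an exponent which is exponential in $k$.

\end{document}
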